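\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newcommand{\Para}[1]{\vspace{4pt}\noindent\textbf{\textit{#1}}}
\newcommand{\band}{\mathbin{\&}}
\newcommand{\bor}{\mathbin{|}}
\newcommand{\bnot}{{\sim}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\cy}{\operatorname{cy}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Constant or Logarithmic: Optimal Tristate Operators for Finite-State Code on Multiplication-Free Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Linux BPF verifier tracks the bits of each register with tristate numbers (tnums). Its operators for tnum addition and subtraction are optimal and take a constant number of word instructions. This paper determines how far that combination of precision and speed extends, on a machine with addition, subtraction, bitwise operations, shifts and bit reversal, but no multiplication.

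For every fixed finite-state computation on $n$-bit words, exactly one of two cases holds. Either a single straight-line program computes the optimal abstract operator at all widths, or $O(\log n)$ instructions suffice and $\Omega(\log n)$ are necessary at infinitely many widths. The case is decidable, and the program can be constructed. The lower bound allows branches and large lookup tables. It also shows that parity and population count need $\Omega(\log n)$ instructions, which answers a question of Knuth.

For the verifier's product of tnums with four interval domains, we show that canonical reduction, branch refinement, bitwise operations, shifts by a known amount, and sums and differences of a fixed number of distinct registers all have optimal constant-time operators. In contrast, optimal tnum division and remainder are NP-hard when the width is unbounded.
\end{abstract}

\begin{IEEEkeywords}
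Abstract domains, Static analysis, Reduced product, Word-level lower bounds, eBPF
\end{IEEEkeywords}

\section{Introduction}

Before Linux runs a BPF program, a static analyzer in the kernel must prove that the program is safe. The analyzer is built from abstract operators, one for each instruction. An unsound operator opens a security hole, an imprecise one causes correct programs to be rejected, and a slow one delays every program load.

One of the analyzer's domains is the \emph{tnum}, which records each bit of a register as $0$, $1$ or unknown ($\mu$). Vishwanathan, Shachnai, Narayana and Nagarakatte~\cite{tnum} proved that the kernel's tnum addition and subtraction are sound and \emph{optimal}, that is, as precise as the domain allows. They drew attention to the fact that these operators take $O(1)$ word instructions, although a carry can spread uncertainty over a whole word.

Their result raises a general question: which operations have optimal constant-time operators, and what do the others cost? Operators are now found one at a time, by hand or by search~\cite{amurth,nice}. A failed search does not tell us whether a better operator exists. Moreover, the verifier combines tnums with four interval domains, and recent work reports that no efficient algorithm is known even for the canonical reduction of this product~\cite{step}. Canonical reduction is the optimal operator of the identity function.

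We answer the question for \emph{finite-state} code. This class contains every loop-free block of additions, subtractions, bitwise operations, comparisons and branches, together with shifts, multiplications and divisions by fixed constants. We measure abstract operators on an $n$-bit machine that has addition, subtraction, bitwise operations, shifts and bit reversal, but no multiplication. Our results are the following.

\begin{itemize}
\item \emph{A dichotomy} (\S\ref{sec:dich}). The optimal operator of a fixed finite-state block, over tnums or over the verifier's product domain, falls into one of two cases. Either it takes $O(1)$ instructions, or it takes $O(\log n)$ instructions and needs $\Omega(\log n)$ at infinitely many widths. An algorithm decides which case holds and produces the operator.
\item \emph{A tight lower bound} (\S\ref{sec:lower}). The main new tool bounds the sensitivity of any short program for this machine. It gives $\Omega(\log n)$ for parity and population count. Circuit complexity gives only $\Omega(\log n/\log\log n)$, and Knuth poses the gap as an open problem~\cite[\S7.1.3]{knuth}.
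\item \emph{The verifier's instructions} (\S\ref{sec:bpf}). Over the product domain, there are optimal constant-time operators for canonical reduction, branch refinement, bitwise operations, shifts by a known amount, and sums and differences of a fixed number of distinct registers. Optimal tnum division and remainder, which are not finite-state, are NP-hard for unbounded $n$.
\end{itemize}

All bounds are asymptotic in $n$. The constants depend on the block and can be large, and we report no implementation. We do not treat the product of two unknown registers.

\section{Background}

\subsection{Domains and Optimal Operators}

Let $\mathbb{Z}_n$ be the set of $n$-bit words, with arithmetic modulo $2^n$. Bit $i$ of $x$ is $x[i]$, and bit $0$ is the least significant. We write $\band$, $\bor$, $\oplus$ and $\bnot$ for the bitwise operations. Logarithms are binary.

\Para{Tnums.} A tnum $T$ is a pair of words $(T.v,T.m)$ with $T.v\band T.m=0$. It denotes $\gamma(T)=\{x : x\band\bnot T.m=T.v\}$.

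\Para{The product domain.} A value of the domain $\PP$ consists of a tnum, an unsigned and a signed interval for $x$, and an unsigned and a signed interval for the \emph{sub-register} formed by the low $h$ bits of $x$~\cite{step}. It denotes the words that satisfy all five constraints, and values are ordered componentwise. The kernel has $n=64$ and $h=32$. We allow any $1\le h\le n$ and give each operator the mask $H=2^h-1$ as an extra input.

Both domains also have a least element $\bot$, encoded with a flag word. A tuple of words that encodes no abstract value is read as $\bot$. Such tuples can be recognized in $O(1)$ steps, so this convention does not affect our bounds.

\Para{Optimality.} For $S\subseteq\mathbb{Z}_n$, let $\alpha(S)$ be the least abstract value whose concretization contains $S$. The \emph{optimal operator} of a relation $R(x_1,\dots,x_k,y)$ maps $(a_1,\dots,a_k)$ to
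\[
\alpha\bigl(\{y : R(x_1,\dots,x_k,y)\text{ for some }x_j\in\gamma(a_j)\}\bigr).
\]
For branch refinement, $R$ says that the branch condition holds and that $y$ is the register being refined. For canonical reduction~\cite{cousot}, $R$ is $y=x_1$.

\subsection{Finite-State Code}

We read $k$ words of width $n$ as a string of $n$ \emph{columns} in $\{0,1\}^k$, lowest column first. A relation on words, given for all widths, is \emph{regular}, or \emph{finite-state}, if these strings form a regular language. A function is regular if its graph is.

Regular relations are effectively closed under Boolean operations and under quantification over words~\cite{buchi}. Each instruction listed in the introduction is regular, because an automaton can check it while storing a bounded carry. Hence every loop-free block of such instructions is regular.

Call a domain \emph{regular} if its values are tuples of a fixed number of words, the map $\alpha$ exists, and the set of values, their partial order and the relation $x\in\gamma(a)$ are regular. These relations may involve parameter words such as $H$. Tnums and $\PP$ are regular domains.

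\subsection{The Cost Model}

The \emph{basic instructions} are $+$, $-$, the bitwise operations, logical shifts, and reversal, defined by $\rev(x)[i]=x[n-1-i]$. A shift by $n$ or more yields $0$. Reversal is one instruction on AArch64, though not on x86-64. We need it only for constant-time upper bounds.

A \emph{fixed program} is a straight-line sequence of basic instructions that is the same for all $n$. Its constants are \emph{periodic masks}, in which bit $i$ is set iff $i\equiv r\pmod q$, for fixed $q$ and $r$.

Our lower bounds hold in a stronger model. A \emph{word machine} may use a different program for each $n$, with arbitrary constants. In one step it can execute a basic instruction (with a computed shift amount), compare two words, branch on a comparison, count leading or trailing zeros, or access memory. The memory has at most $2^{n^{1/4}}$ words and may be preloaded with any table that does not depend on the input.

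\subsection{Results from Logic}

A property of the input words is \emph{definable} if one first-order formula expresses it at all widths. Variables range over bit positions. The atoms are $i<j$, $i=j$, $i\equiv r\pmod q$, and $x[i]=1$ for an input word $x$. A word $w$ is definable if $w[i]=1$ is, with $i$ free. We use three published results.

\begin{itemize}
\item[(L1)] Let $L\subseteq A^+$ be regular, with syntactic morphism $\eta$. Then $L$ is definable iff no set $\eta(A^\ell)$ with $\ell\ge1$ contains a nontrivial group~\cite{bcst}.
\item[(L2)] A language recognized by a finite monoid that contains no nontrivial group is definable~\cite{schutz,mp}.
\item[(L3)] On finite linear orders with unary predicates, every first-order formula with one free variable can be effectively rewritten using those predicates, Boolean connectives, and the operators $\mathsf S$ and $\mathsf U$~\cite{kamp}. Here $p\,\mathsf S\,q$ holds at $i$ iff $q$ holds at some $j<i$ and $p$ holds strictly between $j$ and $i$. The operator $\mathsf U$ is its mirror image.
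\end{itemize}

\section{The Cost of Optimal Finite-State Operators}
\label{sec:dich}

We first prove the lower bound (\S\ref{sec:lower}) and then use it to classify all finite-state operators (\S\ref{sec:class}).

\subsection{A Logarithmic Lower Bound}
\label{sec:lower}

\Para{An example.} Consider the seven-instruction block
\begin{equation}\label{eq:block}
u:=x\oplus(x+x)\oplus y;\qquad r:=(u-1)\band\bnot u\band x .
\end{equation}
Let $x$ be completely unknown and $y$ completely known. The top bit of $r$ is $1$ iff $u=0$ and $x[n-1]=1$. The equation $u=0$ has one solution, namely $x[i]=y[0]\oplus\dots\oplus y[i]$. Also, $x=0$ gives $r=0$. So the top trit of the optimal tnum for $r$ is $\mu$ if $y$ has odd parity, and $0$ otherwise. The block runs in constant time, but its optimal operator must compute parity.

\Para{Key proof technique.} After one addition, a bit can already depend on the whole input, so counting dependencies proves nothing. We track a spectral measure instead. It equals $n$ for parity but only $\sqrt n$ for the conjunction of $n$ bits. The source of a carry can be found by binary search, and each query of that search is a conjunction: do all the columns in this range propagate? This lets us show that one instruction increases our bound on the measure by only a constant factor.

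\begin{definition}
\textbf{Spectral sensitivity}~\cite{kouts,abkrt}. For a function $f$ on $\{0,1\}^N$, let $G_f$ be the graph that joins $z$ and $z'$ when they differ in one coordinate and $f(z)\ne f(z')$. Then $\lambda(f)$ is the spectral norm of the adjacency matrix of $G_f$.
\end{definition}

\begin{lemma}\label{lem:rules}
\textbf{Sensitivity rules.}
\begin{enumerate}
\item[(a)] If $f$ depends on at most one variable, then $\lambda(f)\le1$. If $f$ is a function of $g_1,\dots,g_r$, then $\lambda(f)\le\sum_j\lambda(g_j)$.
\item[(b)] If $f(z)=f_{s(z)}(z)$ for all $z$, then $\lambda(f)\le\lambda(s)+\max_\sigma\lambda(f_\sigma)$.
\item[(c)] For Boolean $f,g$, we have $\lambda(f\wedge g)^2\le\lambda(f)^2+\lambda(g)^2$.
\item[(d)] If $N\ge2q$ and $f$ is a nonconstant function of $(\sum_j z_j)\bmod q$, then $\lambda(f)\ge N/2-q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The norm of a nonnegative matrix is monotone in its entries.

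(a) In the first case $G_f$ is a matching. In the second it lies in the union of the graphs $G_{g_j}$.

(b) An edge of $G_f$ outside $G_s$ has both ends in one set $s^{-1}(\sigma)$ and belongs to $G_{f_\sigma}$. These edges form a vertex-disjoint union of subgraphs of the $G_{f_\sigma}$.

(c) For a Boolean function, $\lambda$ is the norm of the matrix whose rows are its zeros and whose columns are its ones. Split the rows of this matrix for $f\wedge g$ into those with $f=0$ and the rest, which have $g=0$. The two parts $B_1,B_2$ are submatrices of the matrices for $f$ and $g$. So $\|B_1v\|^2+\|B_2v\|^2\le\lambda(f)^2+\lambda(g)^2$ for every unit vector $v$.

(d) For some $r$ with $N/2-q<r\le N/2$, the function differs on weights $r$ and $r+1$. The edges between these two levels form a biregular graph of norm $\sqrt{(N-r)(r+1)}\ge N/2-q$.
\end{proof}

\begin{definition}
\textbf{Scan formulas.} A scan formula on an integer interval $I$ is a binary tree. Each node $c$ has an \emph{entry} $c[i]$ for each $i\in I$, which is a Boolean function of $z\in\{0,1\}^N$. Each entry of a leaf depends on at most one variable. An inner node with children $a,b$ is one of the following.
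\begin{itemize}
\item A \emph{local node}: $c[i]=\phi_i(a[i],b[i])$, for arbitrary Boolean functions $\phi_i$.
\item An \emph{upward scan}: $c[i]=\maj(a[i],b[i],c[i-1])$, where $\maj$ is majority and $c[\min I-1]$ is a constant, called the \emph{seed}.
\item A \emph{downward scan}, the mirror image of an upward scan.
\end{itemize}
\end{definition}

A scan computes the carries of an addition. The next lemma is the core of the paper.

\begin{lemma}\label{lem:scan}
\textbf{Scan lemma.} In a scan formula of depth at most $d$ on an interval of length $2^e$, every entry has $\lambda\le80^d(3/2)^e$.
\end{lemma}

\begin{proof}
We use induction on $d$. Rule (a) covers $d=0$. For $d\ge1$, put $\rho=3/2$ and
\[
\tau=\sum_{j=1}^d 2^j\,80^{d-j},\qquad\text{so}\quad 2\cdot80^{d-1}\le\tau\le80^d/39 .
\]
Throughout, $a$ and $b$ are arbitrary formulas of depth at most $d-1$ on an interval $I$ of length $2^e$.

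\emph{Cutting the interval.} Let $e\ge1$ and split $I$ into halves. Each scan inside $a$ or $b$ passes one bit across the middle, namely its last entry in the half that it visits first. Let $s(z)$ be the tuple of these bits. The two trees together have at most $2^j$ nodes at distance $j-1$ from their roots, and each such node heads a formula of depth at most $d-j$. The hypothesis on $d$ and rule (a) give
\begin{equation}\label{eq:cut}
\lambda(s)\le\tau\rho^e .
\end{equation}
For each value $\sigma$ of $s$, define formulas $a^\sigma,b^\sigma$ on each half by restricting all leaves and local nodes. A scan keeps its seed on the half that it visits first, and takes its seed from $\sigma$ on the other half. These formulas have depth at most $d-1$. By induction on the tree, their entries agree with those of $a,b$ whenever $s(z)=\sigma$.

\textbf{Property P1.} \emph{The conjunction of all entries of a local node over $a,b$ has $\lambda\le18\tau\rho^e$.}

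We use induction on $e$. For $e=0$, rule (a) gives $\lambda\le2\cdot80^{d-1}\le\tau$. Let $e\ge1$. When $s(z)=\sigma$, the conjunction equals $f_\sigma\wedge g_\sigma$, where $f_\sigma$ and $g_\sigma$ are the corresponding conjunctions over $a^\sigma,b^\sigma$ on the two halves. Rules (b) and (c) with \eqref{eq:cut} give
\[
\lambda\le\tau\rho^e+\sqrt2\cdot18\tau\rho^{e-1}=(1+12\sqrt2)\,\tau\rho^e<18\tau\rho^e .
\]

\textbf{Property P2.} \emph{Each entry $c[i]$ of a scan over $a,b$ has $\lambda\le39\tau\rho^e$.}

We again use induction on $e$, with the same base case. By symmetry, let the scan be upward. For each $\sigma$ we construct a function $f_\sigma$ that equals $c[i]$ whenever $s(z)=\sigma$. Let $c'$ be the scan over $a^\sigma,b^\sigma$ on the lower half, with the seed of $c$. Let $c''$ be the scan over $a^\sigma,b^\sigma$ on the upper half, with seed $0$.

If $i$ is in the lower half, take $f_\sigma=c'[i]$. Otherwise let $p$ be the conjunction of $a^\sigma[j]\oplus b^\sigma[j]$ over the positions $j\le i$ of the upper half.
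\begin{itemize}
\item If $p=1$, all these positions propagate the incoming bit. Let $f_\sigma$ be the last entry of $c'$.
\item If $p=0$, some position overwrites the incoming bit. Let $f_\sigma$ be $c''[i]$.
\end{itemize}
Property P1, with $\phi_j\equiv1$ for $j>i$, gives $\lambda(p)\le18\tau\rho^{e-1}$. Rule (b) with selector $p$ gives $\lambda(f_\sigma)\le(18+39)\tau\rho^{e-1}=38\tau\rho^e$. Rule (b) with selector $s$ adds $\tau\rho^e$, which proves P2.

If the root of the given formula is a scan, P2 and $39\tau\le80^d$ finish the proof. If the root is local, rule (a) gives $\lambda\le2\cdot80^{d-1}\rho^e$.
\end{proof}

Two further lemmas connect scan formulas to machines. Their proofs are in Supplement~\ref{sup:machine}. An \emph{encoding} maps $z\in\{0,1\}^N$ to input words so that each input bit depends on at most one variable. An \emph{expression} is built from the input words and arbitrary constants by basic instructions with constant shift amounts.

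\begin{lemma}\label{lem:flat}
\textbf{Removing data movement.} Under any encoding, each bit of an expression of depth $d\ge1$ is an entry of a scan formula of depth $O(d)$, on an interval whose length is a power of two and is $O(dn)$.
\end{lemma}

\begin{lemma}\label{lem:probe}
\textbf{Removing control flow.} If a word machine halts within $t\ge1$ steps on all encoded inputs, then each output bit is computed on those inputs by a decision tree of depth $O(tn^{1/4})$. Each query of the tree is a bit of an expression of depth $O(t)$.
\end{lemma}

\begin{theorem}\label{thm:sens}
\textbf{Sensitivity of word machines.} There is an absolute constant $C$ with the following property. If a word machine of width $n$ halts within $t\ge1$ steps on all inputs of an encoding, then each output bit, as a function of $z$, has $\lambda\le C^t n^{0.84}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:scan} and~\ref{lem:flat}, each query in Lemma~\ref{lem:probe} has $\lambda\le2^{O(t)}n^{\log(3/2)}$. Applying rule (b) from the leaves upward multiplies this bound by at most the depth of the tree. Finally, $\log(3/2)+1/4<0.84$.
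\end{proof}

\begin{corollary}\label{cor:parity}
At every sufficiently large width $n$, a word machine needs $\Omega(\log n)$ steps in the worst case for each of the following:
\begin{enumerate}
\item the parity or the population count of a word;
\item the optimal tnum operator of block \eqref{eq:block};
\item the optimal tnum refinement of $x$ under the branch condition $3x=y$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parity has $\lambda=\Omega(n)$ by rule (d), so Theorem~\ref{thm:sens} gives $C^t=\Omega(n^{0.16})$. Parity is the low bit of the population count. It is also an output bit of the operator for \eqref{eq:block}.

For the last item, let $x$ be unknown and let $y=\sum_{j=0}^{N-1}z_j4^j$ be known, where $N=\lfloor n/2\rfloor$. The unique solution satisfies $3x=y+c\,2^n$ over the integers, with $c\in\{0,1,2\}$. Since $y<2^{n-1}$, the top bit of $x$ is set iff $c=2$. This holds iff $\sum_jz_j\equiv2^n\pmod3$, so rule (d) applies again.
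\end{proof}

\subsection{The Classification}
\label{sec:class}

\Para{Key proof technique.} An optimal operator is itself a regular function. If its automaton cannot count modulo any number, other than by position, then its output is definable and carry chains can evaluate it. Otherwise some output bit has linear sensitivity, and Theorem~\ref{thm:sens} applies.

\begin{lemma}\label{lem:reg}
\textbf{Optimal operators are regular.} Over a regular domain, the optimal operator of a regular relation is a regular function, and an automaton for it can be constructed.
\end{lemma}

\begin{proof}
Let $S$ be the set of concrete results for the inputs $a_1,\dots,a_k$. The output is the unique value $b$ such that $S\subseteq\gamma(b)$ and $b$ lies below every value $b'$ with $S\subseteq\gamma(b')$. This statement is built from regular relations by Boolean connectives and quantifiers over words.
\end{proof}

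The next lemma uses the known correspondence between addition and temporal logic~\cite{bh,serre}.

\begin{lemma}\label{lem:fo}
\textbf{Definable words take constant time.} Every definable word is computed by a fixed program, which can be constructed from its formula.
\end{lemma}

\begin{proof}
Apply (L3), treating the congruences as unary predicates. Represent each subformula by the word of positions at which it holds. Atoms are input words or periodic masks, and connectives are bitwise operations.

For $p\,\mathsf S\,q$, put $b=p\bor q$ and consider the sum $q+b$. A column generates a carry if $q$ holds there, propagates the carry if only $p$ holds, and clears it otherwise. So $p\,\mathsf S\,q$ is the word of incoming carries, which is $(q+b)\oplus q\oplus b$. Finally, $p\,\mathsf U\,q=\rev(\rev(p)\,\mathsf S\,\rev(q))$.
\end{proof}

\begin{theorem}\label{thm:dich}
\textbf{Constant or logarithmic.} Let $F$ be a regular function. In particular, $F$ may be the optimal operator of a finite-state block over tnums, over $\PP$, or over any regular domain. Exactly one of the following holds.
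\begin{enumerate}
\item[(A)] One fixed program computes $F$ at all widths.
\item[(B)] At each width $n\ge2$, a straight-line program of $O(\log n)$ basic instructions computes $F$. On an infinite arithmetic progression of widths, every word machine for $F$ takes $\Omega(\log n)$ steps in the worst case.
\end{enumerate}
Given an automaton for $F$, one can decide which case holds and construct the programs.
\end{theorem}

\begin{proof}
The cases exclude each other. It suffices to treat each output word separately, so let $F$ have $k$ input words and one output word. Add a \emph{marker} track to obtain the alphabet $A=\{0,1\}^{k+1}$. Let $L$ consist of the strings that have exactly one marked position $i$ and satisfy $F(x_1,\dots,x_k)[i]=1$. This language is regular. Let $\eta:A^*\to M$ be its syntactic morphism. The sequence of sets $\eta(A^\ell)$ is ultimately periodic, so we can decide whether one of them contains a nontrivial group.

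\emph{If none does, (A) holds.} By (L1), some sentence defines $L$. We can find it by enumerating sentences and comparing their automata with $L$. Replacing ``$j$ is marked'' by $j=i$ gives a formula for output bit $i$. Lemma~\ref{lem:fo} applies.

\emph{If one does, the lower bound of (B) holds.} Choose $u,v\in A^\ell$ such that $\eta(u)$ is the identity of the group and $\eta(v)$ has order $q\ge2$ in it. Strings with two markers map to a zero of $M$, and a nontrivial group contains no zero. Since $\eta(uu)$ and $\eta(vv)$ lie in the group, $u$ and $v$ are unmarked.

As $\eta(u)\ne\eta(v)$, there are strings $s,s'$ such that exactly one of $sus'$ and $svs'$ is in $L$. Then $ss'$ has exactly one marker. For $z\in\{0,1\}^N$, form the string $s\,w_1\cdots w_N\,s'$, where $w_j=u$ if $z_j=0$ and $w_j=v$ otherwise. Its input tracks are an encoding of $z$ at width $n=|ss'|+N\ell$. The output bit at the marked position depends only on $(\sum_jz_j)\bmod q$, and it differs on the residues $0$ and $1$. Rule (d) and Theorem~\ref{thm:sens} give $C^tn^{0.84}\ge N/2-q$. Hence $t=\Omega(\log n)$.

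\emph{The upper bound of (B).} We use parallel prefix computation~\cite{lf}. Let $m_i$ be the image under $\eta$ of input column $i$ without a marker, and let $m_i=1$ for $i<0$. For $m\in M$, let the word $W_{r,m}$ have bit $i$ set iff $m_{i-2^r+1}\cdots m_i=m$. Each $W_{0,m}$ is a bitwise function of the inputs, and
\[
W_{r+1,m}=\bigvee_{m'm''=m}(W_{r,m'}\ll2^r)\band W_{r,m''},
\]
where the shift fills with ones when $m'=1$. A round costs $O(|M|^2)$ instructions. After $\lceil\log n\rceil$ rounds and one more such shift by $1$, we have the product $m_0\cdots m_{i-1}$ at every position $i$. Right shifts give $m_{i+1}\cdots m_{n-1}$ in the same way. These two products and column $i$ determine output bit $i$, so $O(1)$ further bitwise operations compute $F$.
\end{proof}

\section{Optimal Operators for BPF Instructions}
\label{sec:bpf}

Corollary~\ref{cor:parity} shows that very short blocks can fall into case (B). We now show that the verifier's common single instructions avoid this case, even over the product domain $\PP$.

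\subsection{Canonical Reduction}

Canonical reduction has a direct algorithm. It uses \texttt{tnum\_step}~\cite{step}, which finds in $O(1)$ time the least member of a tnum above a given word, if there is one.

\begin{theorem}\label{thm:red}
\textbf{Canonical reduction.} For $a\in\PP$, the value $\alpha(\gamma(a))$ can be computed with at most $48$ calls to \texttt{tnum\_step} and $O(1)$ further word-machine steps, none of which is a reversal.
\end{theorem}

\begin{proof}
A signed and an unsigned interval intersect in at most two unsigned intervals, on each of which the sign bit is constant. This holds both for the register and for the sub-register. Now split $x$ into its high $n-h$ bits and its low $h$ bits. An interval for $x$ is a union of at most three products of intervals. So $\gamma(a)$ is a union of at most $2\cdot3\cdot2=12$ sets
\[
(\gamma(T_{\rm hi})\cap I)\times(\gamma(T_{\rm lo})\cap J),
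\]
where $T_{\rm hi}$ and $T_{\rm lo}$ are the parts of the tnum. Both sign bits are constant on each of these sets.

Consider a factor $\gamma(T)\cap I$. A membership test and one call give its minimum $l$ or show that it is empty. One more call, on complements, gives its maximum $u$. If $l=u$, the factor is a single word. Otherwise let $p$ be the highest position at which $l$ and $u$ differ. All members share their bits above $p$. The factor contains the word with this prefix, bit $p$ clear, and all lower unknown bits of $T$ set. It also contains the word with this prefix, bit $p$ set, and those bits clear. So its best tnum consists of the prefix, followed by the trits of $T$ at and below $p$.

The ten words of $\alpha$ for each product are read off from its factors. The result is the componentwise join over the nonempty products, or $\bot$ if there are none.
\end{proof}

\subsection{Arithmetic, Bitwise Operations and Branches}

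\Para{An example.} Canonical reduction does not make the other operators optimal. Take $n=5$ and track only a tnum and an unsigned interval. Let $x$ be $(00\mu\mu\mu,[3,4])$ and let $y$ be $(0\mu001,[1,9])$. Adding componentwise and then reducing gives $(0\mu\mu\mu\mu,[4,13])$. The actual sums are $4,5,12,13$, whose best tnum is $0\mu10\mu$.

\Para{Key proof technique.} Once we guess the highest position at which two words differ, a comparison between them constrains each column separately. So a value of $\PP$ is a union of polynomially many tnums, indexed by a bounded number of positions. A first-order formula can quantify over those positions, and Lemma~\ref{lem:fo} then handles all of these tnums at once.

A \emph{box} is a set of $m$-tuples of words obtained by restricting each column $i$ to a set $B(i)\subseteq\{0,1\}^m$. For $m=1$, a nonempty box is a tnum. A \emph{definable family} consists of boxes $B_{\bar p}$, indexed by tuples $\bar p$ of positions of a fixed length, such that $\beta\in B_{\bar p}(i)$ is definable in $(\bar p,i)$ for each column $\beta$. A set is \emph{simple} if it is the union of the boxes in a fixed number of definable families.

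\begin{lemma}\label{lem:simple}
\textbf{Simple sets.} Simple sets are closed under union, intersection and projection. Every Boolean combination of equations and comparisons between bitwise expressions defines a simple set. The expressions may involve the word variables and definable words. The comparisons may be signed or unsigned, on any definable set of positions, in any definable order of significance.
\end{lemma}

\begin{proof}
Boxes are intersected and projected column by column, and intersection concatenates the index tuples. An equation is a box. The unsigned comparison $f<g$ is a union over positions $p$. Its box for $p$ requires $f[p]=0$, $g[p]=1$, and agreement at all more significant positions. A signed comparison first complements the most significant bit of both sides. The negation of an equation or comparison is a union of equations and strict comparisons.
\end{proof}

In particular, $\gamma(a)$ is simple for $a\in\PP$.

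\begin{lemma}\label{lem:sum}
\textbf{Sums of tnums.} Fix $k\ge1$. For tnums $T_1,\dots,T_k$, let $S=\{x_1+\dots+x_k : x_j\in\gamma(T_j)\}$. Then every word of $\alpha(S)\in\PP$ is definable from the $T_j$ and $H$. The same holds for the set $\{y\band H:y\in S\}$.
\end{lemma}

The proof, in Supplement~\ref{sup:sum}, extends the minimum and maximum carry argument of~\cite{tnum}. The additional point is to find the smallest sum when the addition can wrap around. That sum is always a truncation of $\sum_jT_j.v$.

\begin{theorem}\label{thm:bpf}
\textbf{Constant-time optimal operators over $\PP$.} A fixed program computes the optimal operator over $\PP$ for each of the following:
\begin{enumerate}
\item any fixed relation that is a Boolean combination of equations and signed or unsigned comparisons between bitwise expressions, which includes the bitwise instructions and refinement by conditional jumps;
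\item $y=\pm x_1\pm\dots\pm x_k$, for fixed $k$ and distinct registers;
\item logical and arithmetic shifts by a known amount $s<n$, where $s$ and $n-s$ are inputs of the program.
\end{enumerate}
This holds at full width and for the sub-register forms, whose arithmetic results are zero-extended.
\end{theorem}

\begin{proof}
In each case we write the set of results as the union of a fixed number of families of nonempty sets $S_{\bar p}$. The valid indices $\bar p$ will be definable. Each $S_{\bar p}$ will have the form in Lemma~\ref{lem:sum}, for tnums that are definable from $\bar p$.

(1) Intersect the relation with the constraints $x_j\in\gamma(a_j)$ and project onto $y$. By Lemma~\ref{lem:simple}, the result is simple. Nonemptiness of a box is definable, and the nonempty boxes are tnums. This is the required form with $k=1$.

(2) Each $\gamma(a_j)$ is simple, and the operands vary independently. Choose one nonempty box for each operand. Rewrite each $-x_j$ as $\bnot x_j+1$, which is a sum of two tnums.

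(3) First rotate all words of $a$, a copy of $H$, and the word $1$ by $s$ in the direction of the shift. Also compute the masks of the result columns that are copied from the operand and of those that are filled with its sign. This takes $O(1)$ instructions, and we treat the new words as further inputs. The rotated $1$ makes the original order of significance definable. So the set of rotated members of $\gamma(a)$ is simple, by Lemma~\ref{lem:simple}. After splitting on the value of the sign bit, the result of the shift is a bitwise function of the rotated operand and the masks. We conclude as in (1).

By Lemma~\ref{lem:sum}, the words of $\alpha(S_{\bar p})$ are definable. It remains to join them. The result is $\bot$ iff no index is valid. A bit can take a given value iff it can do so for some valid index. For an interval bound, let $w_{\bar p}$ be that bound of $S_{\bar p}$. Comparison of definable words is definable. Bit $i$ of the least $w_{\bar p}$ is set iff some valid $\bar p$ has $w_{\bar p}[i]=1$ and $w_{\bar p}\le w_{\bar q}$ for all valid $\bar q$. Upper bounds are symmetric. So all output words are definable, and Lemma~\ref{lem:fo} applies.
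\end{proof}

\subsection{Division and Remainder}

Vishwanathan et al.~\cite{tnum} single out \texttt{div} and \texttt{mod} as operations for which precise tnum operators are hard to design. Theorem~\ref{thm:dich} covers a divisor that is fixed independently of $n$. When the divisor is part of the input, optimality is out of reach in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:np}
\textbf{Hardness of division and remainder.} For unsigned operands of unbounded width, it is NP-hard to compute the optimal tnum of $x\bmod y$, even if $y$ is completely known. It is also NP-hard to compute the optimal tnum of $\lfloor x/y\rfloor$, even if $x$ is completely known.
\end{theorem}

Both reductions, given in Supplement~\ref{sup:np}, store a subset sum instance in the binary expansion of a fraction. The unknown bits select which of its digits contribute to the result.

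\section{Related Work}

\textbf{Tnum operators.} Regehr and Duongsaa~\cite{rd} derived bit-serial operators for known bits. Vishwanathan et al.~\cite{tnum} proved that constant-time addition and subtraction are optimal, and gave a sound multiplication. Edamana et al.~\cite{edamana} improved that multiplication and mechanized the proofs for addition. The closest work on $\PP$ is~\cite{step}, which decides emptiness in constant time. Theorem~\ref{thm:red} builds on its step function.

\textbf{Synthesis of operators.} Symbolic abstraction computes optimal results with a solver~\cite{rsy,wang}. Other systems search for solver-free code in a given language~\cite{amurth,nice}. They apply to operations that are not finite-state, but they do not decide whether an optimal constant-time operator exists for all widths.

\textbf{Automata and bit-parallel programs.} The upper bounds in Theorem~\ref{thm:dich} use known techniques: parallel prefixes~\cite{lf}, and the simulation of counter-free automata by addition~\cite{bh,serre,pss}. The dividing line is the one that characterizes regular languages in $\mathrm{AC}^0$~\cite{bcst}. Together with circuit lower bounds~\cite{hastad}, these tools leave the second case between $\log n/\log\log n$ and $\log n$. Theorem~\ref{thm:sens} closes that gap. Gap theorems are also known for the gate delay of circuits that simulate automata~\cite{aup}. There a carry chain is already expensive, whereas here it is a single step.

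\textbf{Lower bounds.} Brodnik, Miltersen and Munro~\cite{bmm} and Knuth~\cite{knuth} prove lower bounds for multiplication-free word programs. Their logarithmic bound for reversal rests on data movement, and our machine has reversal built in. Rule (c) is due to Koutsoupias~\cite{kouts}. Lemma~\ref{lem:scan} draws on two ideas from quantum query complexity: the near-$\sqrt n$ bound for each fixed star-free language~\cite{ags}, and divide-and-conquer recurrences for conjunction and selection~\cite{childs}. What we add is a bound that grows only exponentially with the depth of the program and allows arbitrary constants and shifts.

\section{Conclusion}

On a multiplication-free machine with bit reversal, an optimal operator for finite-state code takes either constant or logarithmic time, and the case is decidable. Tnum addition is one of many constant-time cases, which include the verifier's additive, bitwise and branch operations over its whole product domain. It remains open how short the programs of Theorem~\ref{thm:bpf} can be made, and how the classification changes when the machine gains multiplication or loses reversal.

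\begin{thebibliography}{99}
\bibitem{tnum} H. Vishwanathan, M. Shachnai, S. Narayana, and S. Nagarakatte, ``Sound, precise, and fast abstract interpretation with tristate numbers,'' in \emph{CGO}, 2022. arXiv:2105.05398.
\bibitem{amurth} P. K. Kalita, S. K. Muduli, L. D'Antoni, T. Reps, and S. Roy, ``Synthesizing abstract transformers,'' in \emph{OOPSLA}, 2022.
\bibitem{nice} X. Peng, D. Kennedy, Y. Fan, B. Greenman, J. Regehr, and L. D'Antoni, ``Nice to meet you: Synthesizing practical MLIR abstract transformers,'' in \emph{POPL}, 2026.
\bibitem{step} H. Vishwanathan, S. Narayana, and S. Nagarakatte, ``Detecting empty abstractions and pruning dead paths in the Linux eBPF verifier with abstract step functions,'' arXiv:2611.23584, 2026.
\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming}, vol. 4A. Addison-Wesley, 2011.
\bibitem{cousot} P. Cousot and R. Cousot, ``Systematic design of program analysis frameworks,'' in \emph{POPL}, 1979.
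\bibitem{buchi} J. R. B\"uchi, ``Weak second-order arithmetic and finite automata,'' \emph{Z. Math. Logik Grundlagen Math.}, vol. 6, 1960.
\bibitem{bcst} D. A. M. Barrington, K. Compton, H. Straubing, and D. Th\'erien, ``Regular languages in $\mathrm{NC}^1$,'' \emph{J. Comput. Syst. Sci.}, vol. 44, 1992.
\bibitem{schutz} M.-P. Sch\"utzenberger, ``On finite monoids having only trivial subgroups,'' \emph{Inform. Control}, vol. 8, 1965.
\bibitem{mp} R. McNaughton and S. Papert, \emph{Counter-Free Automata}. MIT Press, 1971.
\bibitem{kamp} J. A. W. Kamp, ``Tense logic and the theory of linear order,'' Ph.D. thesis, UCLA, 1968.
\bibitem{kouts} E. Koutsoupias, ``Improvements on Khrapchenko's theorem,'' \emph{Theor. Comput. Sci.}, vol. 116, 1993.
\bibitem{abkrt} S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal, ``Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem,'' in \emph{STOC}, 2021.
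\bibitem{bh} A. Bergeron and S. Hamel, ``Vector algorithms for approximate string matching,'' \emph{Int. J. Found. Comput. Sci.}, vol. 13, 2002.
\bibitem{serre} O. Serre, ``Vectorial languages and linear temporal logic,'' \emph{Theor. Comput. Sci.}, vol. 310, 2004.
\bibitem{lf} R. E. Ladner and M. J. Fischer, ``Parallel prefix computation,'' \emph{J. ACM}, vol. 27, 1980.
\bibitem{rd} J. Regehr and U. Duongsaa, ``Deriving abstract transfer functions for analyzing embedded software,'' in \emph{LCTES}, 2006.
\bibitem{edamana} N. Edamana, P. P. Kurur, and U. Cheramangalath, ``Improved tristate multiplication with formalization in Rocq,'' arXiv:2609.39009, 2026.
\bibitem{rsy} T. Reps, M. Sagiv, and G. Yorsh, ``Symbolic implementation of the best transformer,'' in \emph{VMCAI}, 2004.
\bibitem{wang} W. Wang, P. Yao, H. Zuo, Y. Li, H. Fu, and K. Ren, ``Synthesizing best abstract transformers via parallel bit-vector optimization,'' arXiv:2606.16229, 2026.
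\bibitem{pss} C. Paperman, S. Salvati, and C. Soyez-Martin, ``An algebraic approach to vectorial programs,'' in \emph{STACS}, 2023.
\bibitem{hastad} J. H\aa stad, ``Almost optimal lower bounds for small depth circuits,'' in \emph{STOC}, 1986.
\bibitem{aup} C. Ahlbach, J. Usatine, and N. Pippenger, ``Gap theorems for the delay of circuits simulating finite automata,'' arXiv:1308.2970, 2013.
\bibitem{bmm} A. Brodnik, P. B. Miltersen, and J. I. Munro, ``Trans-dichotomous algorithms without multiplication: Some upper and lower bounds,'' in \emph{WADS}, 1997.
\bibitem{ags} S. Aaronson, D. Grier, and L. Schaeffer, ``A quantum query complexity trichotomy for regular languages,'' in \emph{FOCS}, 2019.
\bibitem{childs} A. M. Childs, R. Kothari, M. Kovacs-Deak, A. Sundaram, and D. Wang, ``Quantum divide and conquer,'' arXiv:2210.06419, 2022.
\end{thebibliography}

\section{Supplementary Material}

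\subsection{Proofs of the Auxiliary Lemmas for Word Machines}
\label{sup:machine}

Let $\cy(a,b)$ be the word of outgoing carries of $a+b$. Its bit $i$ is the majority of $a[i]$, $b[i]$ and its own bit $i-1$, where bit $-1$ is $0$.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Eliminate subtraction and addition by the identities
\[
a-b=\bnot(\bnot a+b),\qquad a+b=a\oplus b\oplus\cy(a\ll1,b\ll1),
\]
and replace shifts by $n$ or more with the constant $0$. Unfold the result into a tree of depth $D=O(d)$. Extend every word by zeros to all integer positions.

We give each node $u$ of the tree a map $\pi_u$ of the form $i\mapsto\pm i+c$, starting with the identity at the root. The children of a bitwise or $\cy$ node inherit its map. If $u$ is $a\ll s$, $a\gg s$ or $\rev(a)$, then $\pi_a$ is $\pi_u-s$, $\pi_u+s$ or $n-1-\pi_u$, respectively. Call $\pi_u^{-1}([0,n))$ the \emph{window} of $u$. A shift moves the window by less than $n$, and the other operations leave it in place. So all windows lie in $[-Dn,(D+1)n)$. Extend this range to an interval $I$ whose length is the next power of two.

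We construct, from the leaves upward, a scan formula with entries $u[\pi_u(i)]$ for $i\in I$. Inputs and constants are leaves. A bitwise operation, shift or reversal is a local node that outputs $0$ outside its window. A unary operation uses two copies of its child. A $\cy$ node is a scan with seed $0$, upward if $\pi_u$ is increasing and downward otherwise. Both of its children vanish outside the window. Hence the scan vanishes there too, and it enters the window with carry $0$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The tree follows the execution and maintains an invariant. Given the answers so far, the next instruction is determined, and after $j$ steps every register and memory cell equals a fixed expression of depth $O(j)$. Basic instructions other than shifts preserve the invariant without a query. The other steps are handled as follows.
\begin{itemize}
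\item The unsigned comparison $a<b$ is the top bit of $\cy(\bnot a,b)$. This word is a constant-depth expression, since it is the bitwise majority of the two operands and their incoming carries. Equality and signed comparisons take $O(1)$ such queries. The answers fix the outcome and any branch on it.
\item For a shift, query whether the amount is below $n$, and then query its $\lceil\log n\rceil$ low bits. The shift is now by a constant, or its result is $0$.
\item For a memory access, query the $O(n^{1/4})$ address bits. The access then copies a known expression.
\item To count the trailing zeros of $a$, first test $a=0$. For $a\ne0$, each bit of the count tells whether $a\band(0-a)$ meets a constant mask. So $O(1+\log n)$ queries make the count a constant. Leading zeros are counted on $\rev(a)$.
\end{itemize}
Each step takes $O(n^{1/4})$ queries. One last query reads the output bit.
\end{proof}

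\subsection{Proof of the Lemma on Sums of Tnums}
\label{sup:sum}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The number of ones among the $k$ operand bits in column $i$ ranges over an integer interval $[l_i,u_i]$, independently of the other columns. The \emph{total} of a column is this number plus the incoming carry.

\textbf{Property S1.} \emph{For a definable tnum $Q$, the condition $S\cap\gamma(Q)\ne\varnothing$ is definable.}

Suppose that the carries into column $i$ that are consistent with the lower trits of $Q$ form a nonempty interval $[c,c']$. Initially this interval is $[0,0]$. The possible totals then fill $[c+l_i,c'+u_i]$. If $Q[i]=\mu$, the possible outgoing carries form the interval
\[
\bigl[\lfloor(c+l_i)/2\rfloor,\ \lfloor(c'+u_i)/2\rfloor\bigr].
\]
If $Q[i]=b\in\{0,1\}$, they form the possibly empty interval
\[
\bigl[\lceil(c+l_i-b)/2\rceil,\ \lfloor(c'+u_i-b)/2\rfloor\bigr].
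\]
Run these recurrences through all columns. Then $S$ meets $\gamma(Q)$ iff $c\le c'$ after every column.

Each endpoint is updated separately, by a nondecreasing self-map of $\{-1,\dots,k\}$ that depends only on the trits in the column. Under iteration of such a map, every orbit is monotone and hence eventually constant. So these maps form a monoid with no nontrivial group. Apply (L2), restrict the quantifiers to positions at most $i$, and substitute the definitions of the trits. This defines both endpoints after column $i$ and proves S1.

\textbf{Property S2.} \emph{Let $sv=\sum_jT_j.v$. The unsigned minimum of $S$ is $0$, or it is $sv\bmod2^{p+1}$ for some position $p$.}

Suppose $y=\min S$ is nonzero, and let $p$ be its highest set bit. Choose operands with sum $y$. Their total $t$ in column $p$ is odd. By the recurrence with all trits $\mu$, the totals that can occur in column $p$ form an interval. Its least element $t_0$ is attained by the operands $T_j.v$.

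If $t>t_0$, we can change columns $0,\dots,p$ so that the total becomes $t-1$. Since $t$ is odd, the outgoing carry stays the same. The new sum is zero at and above position $p$, which contradicts the minimality of $y$.

So $t=t_0$. Replace columns $0,\dots,p$ of the operands by those of the $T_j.v$. The outgoing carry is again unchanged, so the new sum is $sv\bmod2^{p+1}$. The integer sum of the low $p+1$ bits of the operands has not increased, and it has the same outgoing carry. So the new sum is at most $y$, and therefore equals $y$. This proves S2.

We now read off $\alpha(S)$. Applying S1 to tnums with a single known trit defines the best tnum. The word $sv$ is definable, as the special case in which all operands are known. By S2, the unsigned minimum is the least of the candidates $0$ and $sv\bmod2^{p+1}$ that lies in $S$. By S1 and quantification over $p$, it is definable.

The other bounds reduce to this one, with more operands. The unsigned maximum is the complement of the minimum of
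\[
\bnot(x_1+\dots+x_k)=\bnot x_1+\dots+\bnot x_k+(k-1).
\]
Adding the constant $2^{n-1}$ turns signed order into unsigned order. The low $h$ bits of a sum depend only on the low $h$ columns, so the same formulas restricted to the positions of $H$ give the sub-register bounds.

Finally, consider $\{y\band H:y\in S\}$. If $h=n$, this set is $S$. If $h<n$, its high trits are $0$, and both full-width intervals equal the unsigned sub-register interval.
\end{proof}

\subsection{Proof of Hardness for Division and Remainder}
\label{sup:np}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from subset sum. Let the weights be $w_1,\dots,w_m>0$ with sum $W$, and let the target be $c$ with $0<c\le W$. After doubling, all these numbers are even. For bits $b_1,\dots,b_m$, put $\Delta=\sum_{i\ge1}b_iw_i-c$, so that $|\Delta|\le W$. The question is whether $\Delta=0$ is possible.

Fix $b_0=1$. Let $M$ and $B$ be the least powers of two with $M>2W^2$ and $B\ge2M(m+1)^4$. All numbers below have polynomial length, and we choose $n$ large enough to hold the operands.

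\emph{Remainder.} Put $w_0=M-c-1$, $K=B^{m+3}$, and
\[
\theta=1-\frac2M+\sum_{j=0}^m\frac{w_j}{MB^{j+1}},\qquad \xi=\sum_{i=0}^m b_iB^{i+1}.
\]
Let $y=\lfloor K/\theta\rfloor$ and $x=K\xi$. As the bits vary, $x$ ranges over a tnum. Since $1/2<\theta<1$, we have $K\le y<2K$ and $0\le K/y-\theta<1/K$. In particular, $K/y=(M-2+\varepsilon')/M$ with $0\le\varepsilon'<1$.

Expand $\xi\theta$. The part $\xi(1-2/M)$ and the terms with $i>j$ are integers. The terms with $i=j$ sum to $(M+\Delta-1)/M$. The terms with $i<j$ are nonnegative and sum to at most $(m+1)^2/B$. Also, $0\le x/y-\xi\theta<2/B^2$. So the fractional part of $x/y$ is $(r+\varepsilon)/M$, where $r=(\Delta-1)\bmod M$ and $0\le\varepsilon<1$.

Bit $\log K$ of $x\bmod y$ is set iff $x\bmod y\ge K$, that is, iff $r+\varepsilon\ge M-2+\varepsilon'$. Since $r$ is odd, this holds iff $r=M-1$, which means $\Delta=0$. So this trit of the optimal tnum is $0$ iff the instance has no solution.

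\emph{Division.} Now put $w_0=-c$ and $p_i=i+(2m+1)i^2$ for $0\le i\le m$. The sum $p_i+p_j$ determines $i+j$ and $i^2+j^2$, so these sums are distinct for $i\le j$. Let $e_{ij}=w_iw_j\bmod M$, except that $e_{00}=(c^2-1)\bmod M$. Put
\[
\theta=\sum_{i\le j}\frac{e_{ij}}{MB^{p_i+p_j}},\qquad \xi=\sum_{i=0}^m b_iB^{p_i}.
\]
Expand $\theta\xi^2$. The terms with a positive power of $B$ are integers. The terms with power zero sum to $(\Delta^2-1)/M$ modulo $1$. The remaining terms are nonnegative and sum to at most $(m+1)^4/B\le1/(2M)$.

Let $Y\ge2M$ be the least power of two such that $\theta Y$ is an integer and $Y>\max(\xi,4M\theta\xi^3)$ when all $b_i=1$. Let $x=2\theta Y^3+Y/(2M)$ and $y=Y+\xi$. Then $x$ is a known integer, $y$ ranges over a tnum, and
\[
\frac{x}{2y}=\theta Y(Y-\xi)+\theta\xi^2+\frac{Y/(4M)-\theta\xi^3}{y}.
\]
The first term is an integer, and the last lies in $[0,1/(4M)]$. So the fractional part of $x/(2y)$ is $(r+\varepsilon)/M$, where $r=(\Delta^2-1)\bmod M$ and $0\le\varepsilon<1$.

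The quotient $\lfloor x/y\rfloor$ is odd iff this fractional part is at least $1/2$. Since $\Delta^2<M/2$, that happens iff $\Delta=0$. So the lowest trit of the optimal tnum is $0$ iff the instance has no solution.
\end{proof}

\end{document}
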